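\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\cI{\mathcal I}
\def\cE{\mathcal E}
\def\cP{\mathcal P}
\def\Im{\operatorname{Im}}

\title{Sharp sample sizes for edgewise Tracy--Widom tests\\ on populations of networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two samples of networks can be compared through the largest singular value of a standardized difference of their mean adjacency matrices, calibrated by the Tracy--Widom law. For unstructured link probabilities, the existing guarantee for this test asks for order $n^{4/3}$ networks on $n$ nodes. We determine how many are needed when edges are independent and each entry is standardized by a common rule that uses only the observations on its own node pair. Let $N$ be the total number of networks. There are two main results. (1) If the link probabilities range over $[\delta,\bar\delta]\subset[\delta,1-\delta]$ with $\bar\delta/\delta\to\infty$, the threshold is $N\delta=\frac{4}{3\pi^2}\log n$. Above it, for samples of comparable size, an explicit variance estimate gives the Tracy--Widom limit under every null model. Below it, every light-tailed rule fails. For equal sample sizes, so does every non-degenerate rule that treats the samples symmetrically, whatever its tails. (2) Suppose the variance is estimated by substituting estimated link probabilities, and the range is a fixed interval around $1/2$. Then, for equal sample sizes and symmetric light-tailed rules, $N/n^{2/3}\to\infty$ is necessary, and under this condition sample averages succeed. The constant in (1) comes from the sharp asymptotics of an approximation problem for polynomials with nonnegative Bernstein coefficients.
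\end{abstract}

\section{Introduction}

In brain imaging, genomics and the study of social contact, a single observation is often an entire network. The number of nodes $n$ is then typically much larger than the number of observed networks. A basic task is to decide whether two such samples have the same link probabilities, and a basic question about any test for this task is how many networks it needs before its null distribution can be trusted.

Several tests are available. \cite{ginestet} give a $\chi^2$-type test for fixed $n$. \cite{ggcl} and \cite{dan} derive minimax separation rates for large inhomogeneous random graphs. Following the one-sample tests of \cite{bickel} and \cite{lei}, \cite{gl} standardize the difference of two adjacency matrices and compare its norm with the Tracy--Widom law. \cite{czl} develop this test for two populations of networks with estimated link probabilities. Their Theorem 2.1 asks for an entrywise estimation error of $o_p(n^{-2/3})$. For the sample average, the only estimator they consider that uses no structure in the networks, this leads to order $n^{4/3}$ networks, and in their simulations the resulting test rejects far too often. \cite{cjlzk} turn to a cubic trace statistic, partly to avoid this accuracy requirement. \cite{hu} analyze plug-in errors in spectral statistics within stochastic block models. We know of no earlier lower bound on the number of networks needed for the Tracy--Widom calibration.

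We ask how far the requirement of $n^{4/3}$ networks can be lowered without structural assumptions. We study \emph{edgewise} rules, which, like the sample average, standardize each entry using only the observations on that node pair. Let $N$ be the total number of networks, and let the link probabilities range over $[\delta,\bar\delta]$ with $\bar\delta\le1-\delta$ and $\bar\delta/\delta\to\infty$. This covers sparse networks. We show that the threshold is
\[
N\delta=c_*\log n,\qquad c_*=\frac{4}{3\pi^2}=0.135\ldots
\]
Above the threshold we construct a valid rule for samples of comparable size. Below it we exclude all light-tailed rules and, for equal sample sizes, all symmetric non-degenerate rules. The classical pooled variance estimate needs the constant $2/3$, which is larger by a factor $\pi^2/2$. We also find a second barrier, caused by writing the variance estimate in the form $\hat P(1-\hat P)$ as \cite{czl} do. On a fixed interval around $1/2$, symmetric light-tailed rules of that form need $N\gg n^{2/3}$, and the sample average attains this rate. For sparse networks the second barrier disappears.

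The logarithmic threshold is caused by node pairs that are never linked in the data. Their entries are zero under every rule, and the missing variance has to be supplied by the other outcomes, simultaneously for all link probabilities. A similar correction for unseen outcomes occurs in support size estimation \citep{wy}. The combination of linear programming duality with complex analysis in such problems is due to earlier work, for example \cite{psw}. Our construction is a multiplier in the spirit of \cite{bm}, assembled from the Chebyshev-type functions of \cite{maas}. What is new, to our knowledge, is the sharp exponent $\pi^2/2$, its validity under a positivity constraint alone, and its transfer to the spectral edge without moment assumptions.

Section \ref{sec:test} presents the test and compares estimators. Section \ref{sec:lower} gives the matching lower bound, and Section \ref{sec:conc} concludes. All proofs are in the appendix. They do not rely on the theorems of \cite{czl}.

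\section{Two-sample testing with edgewise variance estimates}
\label{sec:test}

\subsection{Notation}

The eigenvalues of a symmetric $n\times n$ matrix $X$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and its largest singular value is $\sigma_1(X)$. We write $|X|$ for the matrix of absolute values, $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean norm. The symbol $\rightsquigarrow$ means convergence in distribution. The Tracy--Widom law of index 1 is $TW_1$, and its upper $\alpha$ quantile is $\tau_\alpha$. The Bernstein polynomials of degree $N$ are
\[
B_k(p)=\binom Nk p^k(1-p)^{N-k},\qquad 0\le k\le N .
\]
Positive constants $c,C$ do not depend on $n$, and $C$ may change from line to line.

\subsection{Problem setup and the existing test}

For $u=1,2$ we observe $m_u$ undirected networks without loops on the same $n$ nodes. The indicators $A^{(r)}_{u,ij}\sim\text{Bernoulli}(P_{u,ij})$ are independent over $u$, $r\le m_u$ and $i<j$. We test
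\[
H_0:P_1=P_2\quad\text{against}\quad H_1:P_1\ne P_2 .
\]
The only assumption is that $P_1$ and $P_2$ belong to the class $\cP_n$ of symmetric matrices with off-diagonal entries in
\[
\cI=[\delta,\bar\delta],\qquad 0<\delta<\bar\delta\le1-\delta .
\]
The numbers $m_1,m_2,\delta,\bar\delta$ may depend on $n$. Let $\bar A_u$ be the mean adjacency matrix of sample $u$, and put
\[
N=m_1+m_2,\qquad \kappa=\frac1{m_1}+\frac1{m_2},\qquad D_{ij}=\bar A_{1,ij}-\bar A_{2,ij},\qquad S_{ij}=m_1\bar A_{1,ij}+m_2\bar A_{2,ij}.
\]
Given estimates $\hat v_{ij}$ of the variance of $D_{ij}$, define
\[
\hat Z_{ij}=\frac{D_{ij}}{\sqrt{(n-1)\hat v_{ij}}},\qquad \hat Z_{ii}=0,\qquad T=n^{2/3}[\sigma_1(\hat Z)-2],
\]
and reject $H_0$ when $T\ge\tau_{\alpha/2}$. The test of \cite{czl} takes
\begin{equation}\label{eq:form}
\hat v_{ij}=\frac{\hat P_{1,ij}(1-\hat P_{1,ij})}{m_1}+\frac{\hat P_{2,ij}(1-\hat P_{2,ij})}{m_2},\qquad \hat P_{u,ij}\in[0,1].
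\end{equation}

An \emph{edgewise rule} sets $\hat v_{ij}$ equal to a positive function of the $N$ observations on the pair $ij$. The function is the same for all pairs, and it may depend on $n,m_1,m_2,\delta,\bar\delta$. It need not be specified when $D_{ij}=0$, since then $\hat Z_{ij}=0$. We call the rule \emph{valid} if, for every sequence of null models $P_1=P_2\in\cP_n$,
\begin{equation}\label{eq:TW}
n^{2/3}[\lambda_1(\hat Z)-2]\rightsquigarrow TW_1,\qquad n^{2/3}[-\lambda_n(\hat Z)-2]\rightsquigarrow TW_1 .
\end{equation}
This is the conclusion of Theorem 2.1 of \cite{czl}.

For a single pair we drop the indices and write $\psi=D/\sqrt{\hat v}$. The symbols $\Pr_p$ and $\E_p$ refer to a pair with link probability $p$ in both samples. The lower bounds use the following properties. A rule is
\begin{itemize}
\item \emph{symmetric} if $m_1=m_2$ and exchanging the two samples leaves $\hat v$ unchanged;
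\item \emph{non-degenerate} if there are $c>0$ and $p_n\in\cI$ with $\Pr_{p_n}(|\psi|\ge c)\ge c$ for all large $n$;
\item \emph{light-tailed} if there is $c>0$ with $\Pr_p\{|\psi-\E_p\psi|>t\,\mathrm{sd}_p(\psi)\}\le c^{-1}\exp(-t^c)$ for all $t>0$, all $p\in\cI$ and all large $n$.
\end{itemize}
For equal sample sizes, using the same edgewise estimator for both groups in \eqref{eq:form} always gives a symmetric rule. Non-degeneracy excludes rules that shrink nearly all entries to zero.

\subsection{Proposed test statistic}

Under $H_0$, given $S=k$, the difference $D$ has mean zero and variance $\kappa q_k$, where
\[
q_k=\frac{k(N-k)}{N(N-1)} .
\]
For positive weights $b_1,\dots,b_{N-1}$, consider the rule
\begin{equation}\label{eq:rule}
\hat v=\kappa\,q_S/b_S .
\end{equation}
Since $D=0$ when $S\in\{0,N\}$, it satisfies
\[
\E_p\psi=0,\qquad \E_p\psi^2=V_b(p):=\sum_{k=1}^{N-1}b_kB_k(p).
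\]
The choice $b_k=1$ is the classical pooled standardization of a $2\times2$ table \citep{pearson}. It gives $V_b(p)=1-p^N-(1-p)^N$, an error of about $e^{-N\delta}$ at $p=\delta$. The smallest error that any weights can give is
\[
\cE_N=\inf_{b_1,\dots,b_{N-1}\ge0}\ \max_{p\in\cI}|V_b(p)-1| .
\]
We determine its exponential rate.

\begin{theorem}[Best variance correction]\label{thm:approx}
Suppose $\delta\to0$ and $N\delta\to\infty$.
\begin{enumerate}
\item[(a)] For each $0<\gamma<\pi^2/2$ there is $\rho\in(0,1)$ such that, for all large $n$, there are explicit weights with
\[
|b_k-1|\le\rho^{\min(k,N-k)}\quad(1\le k\le N-1),\qquad \max_{\delta\le p\le1-\delta}|V_b(p)-1|\le e^{-\gamma N\delta}.
\]
\item[(b)] If also $\bar\delta/\delta\to\infty$, then $\cE_N=\exp\{-(\pi^2/2+o(1))N\delta\}$.
\end{enumerate}
\end{theorem}

The weights are defined in \eqref{eq:h}, \eqref{eq:F} and \eqref{eq:b}. They lead to the following null limit.

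\begin{theorem}[Asymptotic null distribution]\label{thm:null}
Suppose that $m_1/m_2$ is bounded away from $0$ and $\infty$, that $\delta\to0$, and that
\[
\liminf_{n\to\infty}\frac{N\delta}{\log n}>c_*=\frac4{3\pi^2}.
\]
Then the rule \eqref{eq:rule}, with the weights of Theorem \ref{thm:approx}(a) for $\gamma$ close enough to $\pi^2/2$, is valid. If $\bar\delta\le1/3$, so is the rule \eqref{eq:form} with $\hat P_1=\hat P_2=\hat P\in[0,1/2]$ defined by
\[
\hat P(1-\hat P)=\min\{q_S/b_S,\ 1/4\}.
\]
These rules are light-tailed and non-degenerate, and they are symmetric when $m_1=m_2$.
\end{theorem}

\begin{remark}
Near the threshold, a pair with link probability $\delta$ is unlinked in all $N$ networks with probability about $n^{-0.135}$. Left uncorrected, this would move the spectral edge by far more than $n^{-2/3}$. The weights cancel the loss without knowledge of the link probability of the pair. With $b_k=1$, the variance error is $o(n^{-2/3})$ only if $N\delta\ge(2/3-o(1))\log n$.
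\end{remark}

The next two corollaries describe the level and the power of the test based on \eqref{eq:rule}.

\begin{corollary}[Asymptotic level]\label{cor:level}
Under the assumptions of Theorem \ref{thm:null} and any sequence of null models in $\cP_n$,
\[
\alpha/2-o(1)\le\Pr(T\ge\tau_{\alpha/2})\le\alpha+o(1).
\]
\end{corollary}

\begin{corollary}[Asymptotic power]\label{cor:power}
Under the assumptions of Theorem \ref{thm:null}, let $P_1,P_2\in\cP_n$, and let $\tilde Z$ have zero diagonal and entries
\[
\tilde Z_{ij}=\frac{P_{1,ij}-P_{2,ij}}{\sqrt{(n-1)\,[P_{1,ij}(1-P_{1,ij})/m_1+P_{2,ij}(1-P_{2,ij})/m_2]}} .
\]
If $\sqrt n\max_{i,j}|\tilde Z_{ij}|\to0$, $\sigma_1(|\tilde Z|)=O(\sigma_1(\tilde Z))$ and $\liminf\sigma_1(\tilde Z)>2$, then $\Pr(T\ge\tau_{\alpha/2})\to1$.
\end{corollary}

The matrix $\tilde Z$ is the one through which \cite{czl} measure signal strength. For alternatives that are weak on each pair, as in the corollary, the reduction in sample size therefore keeps their scale of detection.

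\subsection{Rules based on estimated link probabilities}

The variance estimate \eqref{eq:form} never exceeds $\kappa/4$, which is the true variance at $p=1/2$. Its errors at that point cannot cancel, and this is costly.

Let AVG denote \eqref{eq:form} with $\hat P_u=\bar A_u$. When $|D|=1$ this would give $\hat v=0$, and in that case we set $\hat P_1=\hat P_2=1/2$.

\begin{theorem}[Exact requirement around $1/2$]\label{thm:half}
Let $\delta<1/2<\bar\delta$ be fixed, and let $m_1=m_2=m$.
\begin{enumerate}
\item[(a)] If a symmetric light-tailed edgewise rule of the form \eqref{eq:form} is valid, then $m/n^{2/3}\to\infty$.
\item[(b)] AVG is symmetric and light-tailed. Suppose $m\to\infty$ and $n^{2/3}/m\to\ell\in[0,\infty]$, and take any sequence of null models in $\cP_n$. If $\ell<\infty$, both statistics in \eqref{eq:TW} converge in distribution to $TW_1+2\ell$. If $\ell=\infty$, then $\Pr(T\ge\tau_{\alpha/2})\to1$.
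\end{enumerate}
In particular, AVG is valid if and only if $m/n^{2/3}\to\infty$.
\end{theorem}

Thus the exponent $4/3$ for AVG improves to $2/3$, and no rule covered by part (a) does better. Part (b) agrees with the inflated levels that \cite{czl} observe for AVG as $n$ grows. By the second part of Theorem \ref{thm:null}, the form \eqref{eq:form} costs nothing when $\delta\to0$ and $\bar\delta\le1/3$.

\section{Lower bound on the number of networks}
\label{sec:lower}

We now show that the constant $c_*$ cannot be lowered. The rules in this section need not have the form \eqref{eq:form} or \eqref{eq:rule}.

\begin{theorem}[Failure below the threshold]\label{thm:lower}
Suppose $\bar\delta/\delta\to\infty$ and
\[
\limsup_{n\to\infty}\frac{N\delta}{\log n}<c_*=\frac4{3\pi^2}.
\]
\begin{enumerate}
\item[(a)] For every symmetric non-degenerate edgewise rule, there is a sequence of null models in $\cP_n$ under which $T$ is not bounded in probability. In particular, the rule is not valid.
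\item[(b)] For arbitrary $m_1$ and $m_2$, no light-tailed edgewise rule is valid.
\end{enumerate}
\end{theorem}

Part (a) needs more than a variance calculation, because heavy tails can push the spectral edge outward and might offset a deficit in variance. We construct two random null models instead. The matrix $\hat Z$ under the second is distributed as the matrix under the first with a fraction of its entries erased, and this fraction is at least of order $\cE_N$. An elementary argument then shows that the two spectral norms differ by at least a constant times $\cE_N$, with probability bounded away from zero.

The same arguments give the order of the threshold when the range is fixed.

\begin{corollary}[Fixed range of link probabilities]\label{cor:fixed}
Let $\cI$ be fixed. There are constants $0<c<C$, depending on $\cI$, with the following properties. If $N\le c\log n$, conclusions (a) and (b) of Theorem \ref{thm:lower} hold. If $N\ge C\log n$ and $m_1/m_2$ is bounded away from $0$ and $\infty$, the rule \eqref{eq:rule} with $b_k=1$ is valid.
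\end{corollary}

\begin{remark}
At a fixed time, the change-point scan statistic of \cite{czl} is $T$ with $m_1=m_2=h$, the window length. In the setting of Theorems \ref{thm:null} and \ref{thm:lower}, the critical window for its pointwise Tracy--Widom calibration is therefore $h=\frac{2}{3\pi^2}\,\delta^{-1}\log n$.
\end{remark}

\begin{remark}
The lower bounds concern the Tracy--Widom calibration of edgewise rules. They do not say that testing is impossible with fewer networks, since a permutation test controls the level at every sample size. They also do not cover estimates that share information between node pairs, such as block averages, neighborhood smoothing, or the row and column scaling of \cite{landa}.
\end{remark}

\section{Conclusion}
\label{sec:conc}

The Tracy--Widom two-sample test does not need accurate estimates of the individual link probabilities. With a suitably corrected edgewise variance estimate, it is enough that the rarest link is expected to appear slightly more than $\frac{4}{3\pi^2}\log n$ times in the two samples together, when $\delta\to0$ and the sample sizes are comparable. When $\bar\delta/\delta\to\infty$, this is optimal among light-tailed rules and among symmetric non-degenerate rules. For a fixed range of link probabilities we obtain the order $\log n$, and the exact constant remains open.

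\appendix

\section{Preliminaries}

\begin{proposition}[Extreme eigenvalues]\label{prop:wigner}
Let $H$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose its entries above the diagonal are independent, have mean $0$ and variance $1/(n-1)$, and satisfy $\Pr(\sqrt{n-1}\,|H_{ij}|>t)\le c^{-1}\exp(-t^c)$ for all $t>0$. Then:
\begin{enumerate}
\item[(i)] $H$ satisfies \eqref{eq:TW};
\item[(ii)] for each $\epsilon>0$, both $\lambda_n(H)$ and $\lambda_{n-1}(H)$ equal $-2+o_p(n^{-2/3+\epsilon})$;
\item[(iii)] $\E\,\sigma_1(M\circ H)\le C\max_{i,j}|M_{ij}|$ for every deterministic symmetric matrix $M$.
\end{enumerate}
\end{proposition}

Part (i) follows from Theorem 2.4 of \cite{eyy} and Theorem 1.2 of \cite{leeyin}, as in \cite{lei}. Part (ii) follows from Theorem 2.2 of \cite{eyy}. Part (iii) follows from the inequality of \cite{latala}, applied to the two triangular halves.

We also use two classical facts from complex analysis; see \cite{koosis}. The first is the Paley--Wiener theorem. If $h$ is entire of exponential type at most $x_1$, and is bounded and integrable on $\R$, then $h(s)=\int g(x)e^{-isx}\,dx$ for a continuous $g$ supported in $[-x_1,x_1]$. The second is the Poisson inequality. If $g$ is entire and bounded in the upper half-plane, then
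\begin{equation}\label{eq:poisson}
\log|g(\zeta)|\le\frac{\Im\zeta}{\pi}\int_\R\frac{\log|g(t)|}{|t-\zeta|^2}\,dt,\qquad \Im\zeta>0 .
\end{equation}

\begin{lemma}[Conditional standardization]\label{lem:cond}
Let $m_1/m_2$ be bounded away from $0$ and $\infty$. Put $Y=D/\sqrt{\kappa q_S}$ when $0<S<N$, and $Y=0$ otherwise.
\begin{enumerate}
\item[(i)] Under $\Pr_p$, given $S=k$ with $0<k<N$, the variable $Y$ has mean $0$ and variance $1$, and $\Pr_p(|Y|>t\mid S=k)\le2e^{-ct^2}$.
\item[(ii)] If $0<b_k\le2$ and $\max_{\cI}|V_b-1|=o(n^{-2/3})$, then the rule \eqref{eq:rule} is valid, light-tailed and non-degenerate.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $S=k$, the count $S_1=m_1\bar A_1$ is hypergeometric, and $D=\kappa(S_1-km_1/N)$. With $k'=\min(k,N-k)$, the variance of $S_1$ is $q_k/\kappa\ge k'm_1m_2/(2N^2)$. Apply the inequality of \cite{hoeffding} for sampling without replacement to the positions of the ones or of the zeros, whichever are fewer. It gives $\Pr_p(|S_1-km_1/N|>x\mid S=k)\le2e^{-2x^2/k'}$. This proves (i).

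In (ii), $\psi=\sqrt{b_S}\,Y$ is centered and uniformly sub-Gaussian, and its variance tends to one uniformly on $\cI$. The rule is therefore light-tailed, and it is non-degenerate by the Paley--Zygmund inequality. Under a null model $P$, the matrix with off-diagonal entries $H_{ij}=\hat Z_{ij}/\sqrt{V_b(P_{ij})}$ satisfies the assumptions of Proposition \ref{prop:wigner}. Part (iii) of that proposition gives $\sigma_1(\hat Z-H)=o_p(n^{-2/3})$. Part (i) and Weyl's inequality now give \eqref{eq:TW}.
\end{proof}

\section{Proof of Theorem \ref{thm:approx}}

Write $\Lambda=N\delta$, so that $\Lambda\to\infty$ and $N\to\infty$. All estimates below hold for large $n$. Both parts use the substitution
\[
p(z)=\sin^2\frac{z}{2\sqrt N},
\]
which maps $\C$ onto $\C$ and satisfies
\begin{equation}\label{eq:cosh}
\big(|p(z)|+|1-p(z)|\big)^N=\cosh^N\!\Big(\frac{\Im z}{\sqrt N}\Big)\le e^{(\Im z)^2/2}.
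\end{equation}

\subsection*{Part (a)}

\emph{Step 1: a decomposition of the truncated parabola.} Fix $\Omega>0$ with $2\gamma<\Omega^2<\pi^2$. For $r>0$ and $t\in\R$, let
\[
g_r(t)=r-\sqrt{(r^2-t^2)_+}=\int_0^{\min(|t|,r)}\frac{x\,dx}{\sqrt{r^2-x^2}} .
\]
Let $\mu(dr)=\frac2\pi r(\Omega^2-r^2)^{-1/2}dr$ on $(0,\Omega)$. Its total mass is $2\Omega/\pi<2$. For $0<x<\Omega$, the substitution $v=r^2$ shows that $\int_x^\Omega(r^2-x^2)^{-1/2}\mu(dr)=1$. By Fubini's theorem,
\[
\int g_r(t)\,\mu(dr)=\tfrac12\min(t^2,\Omega^2).
\]

We replace $\mu$ by finitely many atoms. Let $\epsilon>0$. For $r\le\Omega$ we have $g_r(t)\le\min(t^2,\Omega^2)/r$, and $\int r^{-1}\mu(dr)<\infty$. Removing a short interval $(0,r_0)$ therefore lowers the integral by at most $\epsilon\min(t^2,\Omega^2)$. Next, $g_r(t)/r$ is nonincreasing in $r$. Rounding $r$ down to a geometric grid of ratio $1+\epsilon$ thus loses at most a factor $1+\epsilon$. Finally, multiply all masses by a fixed number in $(1,\pi/\Omega)$. For $\epsilon$ small enough, this produces positive constants $a_1,\dots,a_L$, $r_1,\dots,r_L$ and $\beta$ such that
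\begin{equation}\label{eq:atoms}
a:=\sum_{l=1}^La_l<2,\qquad \beta>\tfrac12,\qquad \sum_{l=1}^La_l\,g_{r_l}(t)\ge\beta\min(t^2,\Omega^2)\quad(t\in\R).
\end{equation}
Letting $t\to0$ shows that $\beta_0:=\sum_la_l/(2r_l)\ge\beta$. Fix $\theta\in(a^2/4,1)$.

\medskip\noindent
\emph{Step 2: a polynomial that is small on $[\theta\delta,1]$.} Define
\begin{equation}\label{eq:h}
h(s)=\bigg(\frac{\sin(s/\sqrt\Lambda)}{s/\sqrt\Lambda}\bigg)^2\ \prod_{l=1}^L\frac{\cosh\big(a_l\Lambda\sqrt{r_l^2-s^2/\Lambda}\,\big)}{\cosh(a_lr_l\Lambda)} .
\end{equation}
This function is even, real on $\R$, and entire of exponential type at most $a\sqrt\Lambda+2/\sqrt\Lambda\le x_1:=2\sqrt{\theta\Lambda}$. For real $s$, the $l$th factor of the product has modulus at most $2\exp\{-\Lambda a_lg_{r_l}(s/\sqrt\Lambda)\}$. By \eqref{eq:atoms},
\begin{equation}\label{eq:hbound}
|h(s)|\le2^L\min(1,\Lambda/s^2)\exp\{-\beta\min(s^2,\Omega^2\Lambda)\},\qquad s\in\R .
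\end{equation}
Moreover, $h(s)\to e^{-\beta_0s^2}$ locally uniformly on $\R$.

Let $j_0=\lfloor\Omega\sqrt{\Lambda N}\rfloor$, so that $j_0/N\le\Omega\sqrt\delta\to0$. Define
\begin{equation}\label{eq:F}
F(z)=\frac1{\sqrt N}\sum_{|j|\le j_0}h\Big(\frac j{\sqrt N}\Big)e^{ijz/\sqrt N},\qquad
\frac{F(z)}{F(0)}=R_0(p(z)),\qquad R_0=\sum_{k=0}^Nc_kB_k .
\end{equation}
By \eqref{eq:hbound} and dominated convergence, $F(z)\to\int e^{-\beta_0s^2+isz}ds$ locally uniformly on $\C$. Hence $F(0)$ is bounded away from zero, and
\begin{equation}\label{eq:Flimit}
F(z)/F(0)\to e^{-z^2/(4\beta_0)} .
\end{equation}
Since $\cos(jz/\sqrt N)$ is a polynomial of degree $|j|$ in $p(z)$, formula \eqref{eq:F} does define a real polynomial $R_0$ of degree at most $j_0\le N$. It has $c_0=R_0(0)=1$.

By the Paley--Wiener theorem, $h$ is the Fourier transform of a continuous function supported in $[-x_1,x_1]$. Up to a constant factor, the sum defining $F$, when extended over all integers $j$, is the Fourier series of that function on $[-\pi\sqrt N,\pi\sqrt N]$. The series converges absolutely, so it vanishes on $[x_1,\pi\sqrt N]$. The image of this interval under $p(\cdot)$ contains $[\theta\delta,1]$. Bounding the omitted terms by \eqref{eq:hbound} gives
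\begin{equation}\label{eq:R0small}
\max_{\theta\delta\le p\le1}|R_0(p)|\le\frac C{\sqrt N}\sum_{j>j_0}\frac{\Lambda N}{j^2}\,e^{-\beta\Omega^2\Lambda}\le C\sqrt\Lambda\,e^{-\beta\Omega^2\Lambda}.
\end{equation}

\medskip\noindent
\emph{Step 3: the Bernstein coefficients.} As $t\to0$, we have $\sup_v(tv-\log\cosh v)=(\frac12+o(1))t^2$. Fix $\beta_1\in(\frac12,\beta)$. Then
\[
e^{|jy|/\sqrt N}\le e^{\beta_1j^2/N}\cosh^N(y/\sqrt N)\qquad(|j|\le j_0,\ y\in\R).
\]
With \eqref{eq:hbound}, this gives $|F(z)|\le C\cosh^N(\Im z/\sqrt N)$. By \eqref{eq:cosh}, $|R_0(p)|\le C(|p|+|1-p|)^N$ for all $p\in\C$. Consequently the polynomial
\[
G(x)=(1+x)^NR_0\Big(\frac x{1+x}\Big)=\sum_{k=0}^Nc_k\binom Nkx^k
\]
satisfies $|G(x)|\le C(1+|x|)^N$ on $\C$. Cauchy's estimate yields $|c_k|B_k(p)\le C$ for every $p\in[0,1]$. Stirling's formula gives $B_k(k/N)\ge(8k)^{-1/2}$, and so
\[
|c_k|\le C\sqrt k,\qquad 1\le k\le N .
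\]
Next, \eqref{eq:Flimit} implies $G(x/N)\to e^{(1-1/\beta_0)x}$ locally uniformly on $\C$. Therefore $c_k\to(1-1/\beta_0)^k$ for each fixed $k$. Here $|1-1/\beta_0|<1$, because $\beta_0>\frac12$.

Fix $\theta<\rho_0<\rho<1$ and put $d_k=\theta^kc_k$. Then $d_0=1$ and $|d_k|\le\rho_0^k$ for all $k\le N$. Indeed, the bound $C\sqrt k$ gives this for $k$ above a fixed constant, and the limit gives it for the remaining $k$.

\medskip\noindent
\emph{Step 4: the weights.} The polynomial $R_1=\sum_kd_kB_k$ satisfies
\[
R_1(p)=(1-p+\theta p)^N\,R_0\Big(\frac{\theta p}{1-p+\theta p}\Big).
\]
On $[\delta,1]$ it is therefore bounded in modulus by the right side of \eqref{eq:R0small}. Set
\begin{equation}\label{eq:b}
b_k=1-\frac{d_k+d_{N-k}}{1+d_N}.
\end{equation}
This formula gives $b_0=b_N=0$, so $1-V_b(p)=\{R_1(p)+R_1(1-p)\}/(1+d_N)$. Since $\beta\Omega^2>\gamma$, we obtain $|1-V_b|\le e^{-\gamma\Lambda}$ on $[\delta,1-\delta]$. Finally, $b_k=b_{N-k}$, and for $1\le k\le N/2$,
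\[
|b_k-1|\le\rho_0^k\,\frac{1+\rho_0^{N-2k}}{1-\rho_0^N}\le\rho^k .
\]
The last inequality holds because the fraction is at most $3$ and tends to $1$ for each fixed $k$. \qed

\subsection*{Part (b)}

The upper bound is part (a). For the lower bound, fix $\gamma>\pi^2/2$. Suppose that, along a subsequence, there are nonnegative weights with $|1-V_b|\le e^{-\gamma\Lambda}$ on $\cI$. We derive a contradiction.

\medskip\noindent
\emph{Step 1: positivity controls the growth in the complex plane.} Let $K=\frac14\min(\bar\delta/\delta,\delta^{-1/2})$ and $p_1=4K\delta$. Then $K\to\infty$, $p_1\in\cI$ and $p_1\to0$. Put
\[
V_0=\sum_{1\le k\le Np_1}b_kB_k,\qquad R=1-V_0 .
\]
For $k>Np_1=4K\Lambda$ and $0\le p\le K\delta$,
\[
\frac{B_k(p)}{B_k(p_1)}\le4^{-k}(1-p_1)^{-N}\le e^{-K\Lambda}.
\]
Since $V_b(p_1)\le2$, it follows that $0\le V_b-V_0\le2e^{-K\Lambda}$ on $[0,K\delta]$. Hence
\begin{equation}\label{eq:Rsmall}
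|R|\le2e^{-\gamma\Lambda}\quad\text{on }[\delta,K\delta].
\end{equation}
We also have $0\le V_0\le2$ on $[\delta,p_1]$, and $V_0$ is nonincreasing on $[p_1,1]$. Thus $|R|\le1$ on $[\delta,1]$. As $R(0)=1$, the maximum $M=\max_{[0,1]}|R|$ is at least $1$ and is attained in $[0,\delta]$.

For complex $p$, let $\omega=|p|+|1-p|\ge1$. The weights are nonnegative, so $|V_0(p)|\le\omega^NV_0(|p|/\omega)\le(M+1)\omega^N$. By \eqref{eq:cosh},
\begin{equation}\label{eq:growth}
|R(p(z))|\le3Me^{(\Im z)^2/2}.
\end{equation}

\medskip\noindent
\emph{Step 2: the Fourier transform.} Let
\[
\nu=K^{-1/2}+\Lambda^{-1},\qquad x_0=2\sqrt N\arcsin\sqrt\delta=(2+o(1))\sqrt\Lambda,\qquad f(z)=M^{-1}R(p(z))\,e^{-\nu z^2/2}.
\]
The map $p(\cdot)$ sends $[0,x_0]$ onto $[0,\delta]$, and $\nu\to0$. Therefore
\begin{equation}\label{eq:flarge}
\max_{x\in\R}|f(x)|\ge e^{-\nu x_0^2/2}=e^{-o(\Lambda)} .
\end{equation}
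Fix a new constant $\beta<\frac12$ with $\beta\gamma>\pi^2/4$. In the integral $\hat f(s)=\int f(x)e^{-isx}dx$, move the contour to $\Im z=-s/(1+\nu)$. By \eqref{eq:growth},
\begin{equation}\label{eq:fhat}
|\hat f(s)|\le3\sqrt{2\pi/\nu}\;e^{-s^2/(2+2\nu)}\le C\sqrt\Lambda\,e^{-\beta s^2},\qquad s\in\R .
\end{equation}
For $x_0\le|x|\le2\sqrt{K\Lambda}$ we have $p(x)\in[\delta,K\delta]$, so \eqref{eq:Rsmall} applies. For larger $|x|$ we use $|f(x)|\le e^{-\nu x^2/2}$. Since $\nu K\to\infty$,
\begin{equation}\label{eq:ftail}
\int_{|x|>x_0}|f(x)|\,dx\le\sqrt{2\pi/\nu}\,\big(2e^{-\gamma\Lambda}+e^{-2\nu K\Lambda}\big)\le C\sqrt\Lambda\,e^{-\gamma\Lambda}.
\end{equation}
Let $\phi(s)=\int_{-x_0}^{x_0}f(x)e^{-isx}dx$, which is an even entire function. By \eqref{eq:fhat} and \eqref{eq:ftail}, there is a constant $C_0$ such that the subharmonic function
\[
u(\zeta)=\frac1\Lambda\log\frac{|\phi(\sqrt\Lambda\,\zeta)|}{C_0\sqrt\Lambda}
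\]
satisfies $u(t)\le-w(t)$ for real $t$, where $w(t)=\min(\beta t^2,\gamma)$.

\medskip\noindent
\emph{Step 3: the transform is small near the origin too.} The function $\phi(s)e^{ix_0s}$ is bounded in the upper half-plane. By \eqref{eq:poisson},
\[
u(\zeta)\le\Im\zeta\,\bigg\{\frac{x_0}{\sqrt\Lambda}-\frac1\pi\int_\R\frac{w(t)}{|t-\zeta|^2}\,dt\bigg\},\qquad\Im\zeta>0 .
\]
Here $x_0/\sqrt\Lambda\to2$, whereas
\[
\frac1\pi\int_\R\frac{w(t)}{t^2}\,dt=\frac{4\sqrt{\beta\gamma}}\pi>2 .
\]
By Fatou's lemma and the evenness of $u$, there are constants $r,c'>0$, depending only on $\beta$ and $\gamma$, such that $u(\zeta)\le-c'|\Im\zeta|$ for $|\zeta|\le2r$. For real $t$ with $|t|\le r$, averaging over the circle of radius $r$ about $t$ gives $u(t)\le-2c'r/\pi$. For $|t|>r$ we have $u(t)\le-w(r)$.

Together with \eqref{eq:ftail}, these bounds give $\sup_\R|\hat f|\le C\sqrt\Lambda\,e^{-c''\Lambda}$ for a constant $c''>0$. Take the geometric mean of this bound and \eqref{eq:fhat}, and apply Fourier inversion. The result is
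\[
\max_{x\in\R}|f(x)|\le C\sqrt\Lambda\,e^{-c''\Lambda/2},
\]
which contradicts \eqref{eq:flarge}. \qed

\section{Proof of Theorem \ref{thm:null}}

Choose $\gamma<\pi^2/2$ with $\gamma\liminf N\delta/\log n>2/3$. The weights of Theorem \ref{thm:approx}(a) lie in $(0,2)$ and give $\max_\cI|V_b-1|=o(n^{-2/3})$. Lemma \ref{lem:cond}(ii) therefore applies to \eqref{eq:rule}.

The second rule is \eqref{eq:rule} with the weights $b_k'=\max(b_k,4q_k)\le2$. For $1\le k\le2N/5$,
\[
b_k\ge1-\rho^k,\qquad 4q_k\le\min\Big\{\frac{4k}N,\ \frac{24N}{25(N-1)}\Big\}.
\]
Hence $b'_k=b_k$ for all such $k$ once $N$ is large. For $p\le1/3$, Hoeffding's inequality gives
\[
|V_{b'}(p)-V_b(p)|\le2\,\Pr_p(S>2N/5)\le2e^{-2N/225}.
\]
This is $o(n^{-2/3})$, because $\delta\to0$ forces $N/\log n\to\infty$. Lemma \ref{lem:cond}(ii) applies again. Both rules depend on the data only through $S$, so they are symmetric when $m_1=m_2$. \qed

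\section{Proofs of Corollaries \ref{cor:level} and \ref{cor:power}}

The statistic $T$ is the larger of the two statistics in \eqref{eq:TW}. This proves Corollary \ref{cor:level}.

For Corollary \ref{cor:power}, fix a pair $ij$ with link probabilities $p_1,p_2$. All estimates below are uniform over pairs. Put
\[
p=\frac{m_1p_1+m_2p_2}N\in\cI,\qquad v=p(1-p),\qquad d=\frac{p_1-p_2}{\sqrt{\kappa v}} .
\]
By concavity, $p_u(1-p_u)\le Cv$. Since $\sqrt n\,\tilde Z_{ij}\to0$ and $Nv\to\infty$, it follows that $|p_1-p_2|=o(\sqrt{v/N})=o(v)$. Hence $d=(1+o(1))\sqrt{n-1}\,\tilde Z_{ij}$, and $d\to0$.

Let $\xi_1,\dots,\xi_N$ be the observations on the pair, standardized under $\Pr_p$. The likelihood ratio of the alternative with respect to $\Pr_p$ is $\prod_r(1+t_r\xi_r)$, where $t_r=(p_u-p)/\sqrt v$ for an observation in sample $u$. Direct calculation gives $\sum_rt_r^2=d^2$ and $\sum_rt_r\xi_r=dU$, with $U=D/\sqrt{\kappa v}$. By orthogonality, the likelihood ratio is $1+dU$ plus a remainder whose second moment is at most $e^{d^2}-1-d^2\le d^4$.

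Under $\Pr_p$ the variable $\psi$ is centered and has bounded fourth moment. By the Cauchy--Schwarz inequality, under the alternative
\[
\E\psi=d\,\E_p(\psi U)+O(d^2),\qquad \E\psi^2\le C .
\]
By Lemma \ref{lem:cond}(i), $\E_p(\psi U)=\E_p\sqrt{b_Sq_S/v}$. The variable under the root has mean at most $2$, and it tends to $1$ in probability because $Nv\to\infty$. Thus $\E_p(\psi U)\to1$. We conclude that $\E\hat Z_{ij}=(1+o(1))\tilde Z_{ij}$ and $\operatorname{Var}\hat Z_{ij}\le C/n$.

Let $x$ be a unit vector with $|x^T\tilde Zx|=\sigma_1(\tilde Z)$. Then
\[
\sigma_1(\hat Z)\ge|x^T\hat Zx|\ge\sigma_1(\tilde Z)-o(1)\,\sigma_1(|\tilde Z|)-O_p(n^{-1/2}),
\]
so $T\to\infty$ in probability. \qed

\section{Proof of Theorem \ref{thm:half}}

For a symmetric rule, $\E_p\psi=0$. Write $V(p)=\E_p\psi^2$.

\medskip\noindent
\emph{Part (a).} Under \eqref{eq:form} we have $\psi^2\ge4D^2/\kappa$. Hence
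\[
Q(p):=V(p)-4p(1-p)=\E_p(\psi^2-4D^2/\kappa)
\]
is a combination of $B_0,\dots,B_N$ with nonnegative coefficients. Put $p_t=e^t/(2\cosh t)$. Then $\Phi(t)=Q(p_t)\cosh^Nt$ is a nonnegative combination of exponential functions of $t$. By the Cauchy--Schwarz inequality,
\[
\Phi(t)^2\le\Phi(0)\Phi(2t).
\]
Let $\Delta=\max_\cI|V-1|$. Since $1-4p_t(1-p_t)=\tanh^2t$, we have $|Q(p_t)-\tanh^2t|\le\Delta$ whenever $p_t\in\cI$. Take $t=t_0/\sqrt N$, where $t_0\in(0,1]$ is fixed and $p_{2t_0}\le\bar\delta$. Then $\tanh t\ge t/2$ and $\cosh^N(2t)\le e^2$, so
\[
(t^2/4-\Delta)_+^2\le e^2\,\Delta\,(4t^2+\Delta).
\]
It follows that $\Delta/t^2$ is bounded away from zero, that is, $\Delta\ge c/N$.

Let all link probabilities equal a point $p_n\in\cI$ at which $|V-1|=\Delta$. Then $\hat Z=sH$, where $s=\sqrt{V(p_n)}$ and $H$ is as in Proposition \ref{prop:wigner}. We have
\[
n^{2/3}[\lambda_1(\hat Z)-2]=s\,n^{2/3}[\lambda_1(H)-2]+2n^{2/3}(s-1).
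\]
If the rule is valid, the convergence of types theorem gives $n^{2/3}(s-1)\to0$. Hence $n^{2/3}/N\to0$.

\medskip\noindent
\emph{Part (b).} Symmetry is clear. Let $X=\sqrt{N/(N-1)}\,Y$, with $Y$ as in Lemma \ref{lem:cond}. Then $X$ is uniformly sub-Gaussian. With $\bar p=S/N$, we have
\[
\bar A_1(1-\bar A_1)+\bar A_2(1-\bar A_2)=2\bar p(1-\bar p)-D^2/2 .
\]
This shows that $X^2\le N$, and that $\psi^2=X^2/(1-X^2/N)$ when $|D|<1$. When $D\ne0$ we also have $\hat v\ge1/(2m^2)$, so $\psi^2\le N^2$ always. Treating the cases $X^2\le N/2$ and $X^2>N/2$ separately, we get
\[
\psi^2\le2X^2+4X^4,\qquad \Big|\psi^2-X^2-\frac{X^4}N\Big|\le\frac{C(X^6+X^8)}{N^2}.
\]
The first bound and $V(p)\ge4\delta(1-\delta)$ show that AVG is light-tailed.

Now let $m\to\infty$. Uniformly on $\cI$,
\[
\E_pX^2=\frac N{N-1}\{1-p^N-(1-p)^N\}=1+\frac{1+o(1)}N .
\]
Also $\E_pX^4\to3$ uniformly on $\cI$, by the central limit theorem and uniform integrability. Therefore $V(p)=1+(4+o(1))/N$ and $\sqrt{V(p)}=1+(1+o(1))/m$.

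Under a null model $P$, put $H_{ij}=\hat Z_{ij}/\sqrt{V(P_{ij})}$ for $i\ne j$. Proposition \ref{prop:wigner}(iii) gives $\sigma_1(\hat Z-(1+1/m)H)=o_p(1/m)$. Thus
\[
\lambda_1(\hat Z)=\lambda_1(H)+\frac{2+o_p(1)}m,\qquad -\lambda_n(\hat Z)=-\lambda_n(H)+\frac{2+o_p(1)}m .
\]
The claims follow from Proposition \ref{prop:wigner}(i). \qed

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:fixed}}

Multiplying $V_b$ by $p+(1-p)$ raises the degree of its Bernstein representation by one. The coefficients stay nonnegative and the two end coefficients stay zero. Hence $\cE_N$ is nonincreasing in $N$.

Choose $c_0$ with $\limsup N\delta/\log n<c_0<c_*$, and apply Theorem \ref{thm:approx}(b) with $\lfloor c_0\delta^{-1}\log n\rfloor$ in place of $N$. Since $c_0\pi^2/2<2/3$, there is $\epsilon\in(0,2/3)$ such that
\begin{equation}\label{eq:eta}
\cE_N\ge\eta:=n^{-2/3+\epsilon}\quad\text{for all large }n .
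\end{equation}
The rest of the proof uses the assumptions on $N$ and $\cI$ only through \eqref{eq:eta}.

Under $\Pr_p$, the conditional law $Q_k$ of $\psi$ given $S=k$ does not depend on $p$. Both $Q_0$ and $Q_N$ are the point mass at zero.

\subsection*{Part (a)}

Let $c$ and $p_n$ be as in the definition of non-degeneracy. Since the rule is symmetric, each $Q_k$ is symmetric about zero.

\medskip\noindent
\emph{Step 1: two priors.} Let $b$ be a probability vector on $\{1,\dots,N-1\}$. Applying \eqref{eq:eta} to the weights $b/V_b(p_n)$ gives
\[
\max_\cI V_b-\min_\cI V_b\ge\eta\,V_b(p_n).
\]
Equivalently, with $\pi_0$ and $\pi_1$ ranging over probability measures on $\cI$,
\[
\min_b\ \max_{\pi_0,\pi_1}\ \sum_{k=1}^{N-1}b_k\Big\{\int B_k\,d\pi_0-\int B_k\,d\pi_1-\eta B_k(p_n)\Big\}\ge0 .
\]
The vector in braces ranges over a compact convex subset of $\R^{N-1}$. By the minimax theorem, there are $\pi_0,\pi_1$ such that the numbers $w_0(k)=\int B_k\,d\pi_0$ and $w_1(k)=\int B_k\,d\pi_1$ satisfy
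\begin{equation}\label{eq:priors}
w_0(k)-w_1(k)\ge\eta B_k(p_n),\qquad 1\le k\le N-1 .
\end{equation}

\medskip\noindent
\emph{Step 2: erasing entries.} Draw the common link probabilities of the pairs independently from $\pi_0$, and generate the data and $\hat Z$. Independently for each pair with $S_{ij}=k\in\{1,\dots,N-1\}$, mark the pair with probability $1-w_1(k)/w_0(k)$. Write $\hat Z=Z'+W$, where $W$ holds the marked entries and $Z'$ holds the others.

The entries of $\sqrt{n-1}\,Z'$ above the diagonal are independent. Their common law is $\sum_{k=1}^{N-1}w_1(k)Q_k$ with the remaining mass at zero. Thus $Z'$ has exactly the law that $\hat Z$ has when the link probabilities are drawn from $\pi_1$.

By \eqref{eq:priors},
\[
\Pr\big(\sqrt{n-1}\,|W_{ij}|\ge c\big)\ge\eta\,\Pr_{p_n}(|\psi|\ge c)\ge c\eta .
\]
Since $n\eta\ge n^{1/3}$, Chernoff's bound and a union bound show that, with probability tending to one,
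\begin{equation}\label{eq:rows}
\min_j\sum_iW_{ij}^2\ge c^3\eta/2 .
\end{equation}

\medskip\noindent
\emph{Step 3: the norms separate.} Condition on $Z'$ and $|W|$, and assume \eqref{eq:rows}. The signs $\varepsilon_{ij}$, $i<j$, of the nonzero entries of $W$ are then independent and uniform. Let $x$ be a unit vector, determined by $Z'$, with $\|Z'x\|=\sigma_1(Z')$. In terms of the standard basis $e_1,\dots,e_n$,
\[
Wx=\sum_{i<j}\varepsilon_{ij}y_{ij},\qquad y_{ij}=|W_{ij}|(x_je_i+x_ie_j).
\]
Expanding the second and fourth moments gives
\[
\E\|Wx\|^2=\sum_jx_j^2\sum_iW_{ij}^2\ge c^3\eta/2,\qquad \E\|Wx\|^4\le3\big(\E\|Wx\|^2\big)^2 .
\]
By the Paley--Zygmund inequality, $\|Wx\|^2\ge c^3\eta/4$ with conditional probability at least $1/12$. Reversing all signs preserves $\|Wx\|$ and reverses $\langle Z'x,Wx\rangle$. So with conditional probability at least $1/24$, this inner product is nonnegative as well, and then $\|\hat Zx\|^2\ge\|Z'x\|^2+c^3\eta/4$. Removing the conditioning, we obtain
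\begin{equation}\label{eq:gap}
\Pr\big\{\sigma_1(\hat Z)^2\ge\sigma_1(Z')^2+c^3\eta/4\big\}\ge\frac1{24}-o(1).
\end{equation}

Suppose $T$ were bounded in probability under every sequence of null models. Then $\Pr(|T|>n^{\epsilon/2})\to0$ uniformly over null models in $\cP_n$, as one sees by choosing a nearly worst model for each $n$. The same would hold under both priors. Both $\sigma_1(\hat Z)$ and $\sigma_1(Z')$ would then equal $2+o_p(\eta)$, contradicting \eqref{eq:gap}. \qed

\subsection*{Part (b)}

We have $\E_p\psi^2=V_b(p)$ with $b_k=\int x^2\,Q_k(dx)\ge0$. By \eqref{eq:eta}, there is $p_n\in\cI$ with
\begin{equation}\label{eq:bad}
|\E_{p_n}\psi^2-1|\ge\eta .
\end{equation}
Let all link probabilities equal $p_n$, and suppose that \eqref{eq:TW} holds. Let $\mu$ and $s$ be the mean and standard deviation of $\psi$. Replacing $\hat Z$ by $-\hat Z$ where necessary, we may assume $\mu\ge0$. With $\mu'=\mu/\sqrt{n-1}$,
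\[
\hat Z+\mu'I_n=sH+\mu'\mathbf 1\mathbf 1^T,
\]
where $H$ is as in Proposition \ref{prop:wigner}. Interlacing gives $s\lambda_n(H)\le\lambda_n(\hat Z)+\mu'\le s\lambda_{n-1}(H)$. By Proposition \ref{prop:wigner}(ii) and \eqref{eq:TW},
\[
s\{2+o_p(\eta)\}+\mu'=2+o_p(\eta).
\]
In particular, $s=O(1)$. Also
\[
\lambda_1(\hat Z)\ge n^{-1}\mathbf 1^T\hat Z\mathbf 1\ge\mu\sqrt{n-1}-s\,\sigma_1(H),
\]
so $\mu=O(n^{-1/2})$ and $\mu'=O(n^{-1})$. It follows that $s=1+o(\eta)$, and hence $\E_{p_n}\psi^2=s^2+\mu^2=1+o(\eta)$. This contradicts \eqref{eq:bad}. \qed

\subsection*{Corollary \ref{cor:fixed}}

The polynomial $1-V_b$ has degree at most $N$ and equals $1$ at $p=0$. The extremal property of Chebyshev polynomials gives
\[
\cE_N\ge\bigg(\frac{\bar\delta-\delta}{2(\bar\delta+\delta)}\bigg)^N .
\]
Thus \eqref{eq:eta} holds when $N\le c\log n$ and $c$ is small, and both parts of the preceding proof apply. For $b_k=1$ we have $\max_\cI|V_b-1|\le2(1-\delta)^N$. This is $o(n^{-2/3})$ when $N\ge C\log n$ and $C$ is large, and Lemma \ref{lem:cond}(ii) completes the proof. \qed

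\end{document}
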